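# Counting and alternation: a short proof of optimal piecewise linear fitting in corridors

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the problem of fitting a possibly discontinuous piecewise linear (PWL) function with as few segments as possible between two continuous functions $l<h$ on a compact interval. Codsi, Ngueveu and Gendron (Math Program Comput 17:265–306, 2025) showed that a greedy algorithm is optimal. They also showed that each segment needs at most two binary searches when $l$ and $h$ are $C^1$ and both convex or both concave, and that treating $k$ such parts separately costs at most $k-1$ extra segments. We derive these results from one pigeonhole count and one comparison of signs at three points. The proof needs no exchange argument, no perturbation of segments and no monotonicity of the tangency equation. The same count gives explicit guarantees when the binary searches are stopped at a finite precision.

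**Keywords** Piecewise linear functions · Corridor fitting · Greedy algorithm · Alternation · Guaranteed tolerance

**Mathematics Subject Classification** 41A15 · 65D07 · 90C11

## 1 Introduction

Replacing nonlinear terms by piecewise linear (PWL) functions turns a mixed-integer nonlinear program into a mixed-integer linear one. The pointwise error controls the accuracy of the new model, and the number of segments controls its size. One therefore looks for the fewest segments that respect a given tolerance. The version studied here has three features:

- The tolerance is given by a *corridor*, the region between two continuous functions $l<h$. This covers absolute errors and, for functions that do not vanish, relative errors.
- The tolerance applies on a whole interval rather than on a sample.
- The PWL function may be discontinuous.

Several earlier works bear on this problem and on our proof.

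Phillips [9] and Pleasant [10] gave algorithms for approximating, to a prescribed accuracy, a function whose second derivative has constant sign. Diakonikolas and Yannakakis [4] computed approximations of minimum size for convex Pareto curves.

Liu and Liang [6] studied the companion problem of minimizing the absolute error with a fixed number of segments, for functions with positive second derivative. They apply Chebyshev's alternation theorem, differentiate the error with respect to an endpoint, and then move breakpoints.

Ngueveu [7] allowed discontinuities and proved, for absolute errors, that segments of maximal length can be used in an optimal solution.

Codsi, Ngueveu and Gendron [3] introduced corridors and obtained the result that we reprove, which underlies their package LinA. It is spread over several statements, collected below as Theorem 1. Theirs is the only proof of the whole result that we know.

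Duguet, Ngueveu and Lamothe [5] recently derived lower bounds for multivariate corridors from sets of points that no single piece can cover. For the general univariate problem they refer to [3].

Our contributions are (I) a counting lemma that gives both the optimality of the greedy algorithm and the cost of splitting a corridor, (II) a direct verification of the maximal segment of a convex corridor, and (III) as a supplement, guarantees at finite precision. Table 1 shows what is saved.

**Table 1** Steps of the proof in [3] and their replacements

| In [3] | Here |
|---|---|
| Exchange of the first segment, iterated by optimal substructure (Proposition 1, Corollary 1) | Pigeonhole count (Lemma 1) |
| Part-by-part comparison with restrictions of an optimal solution (Lemma 4) | The same count |
| Moving endpoints to the lower curve (Lemma 1); translating and extending a non-tangent segment (Lemma 2) | Signs at three points (Lemma 2) |
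| Monotonicity of the tangency equation (Lemma 3) | Not needed, as any root will do |

The algorithms are those of [3], up to minor details, and both of our tools are classical. The count is the easy half of the duality between packing and piercing intervals. Aggarwal et al. [1] reason similarly about greedy nested polygons. The sign comparison is the degree-one case of the alternation argument of Chebyshev and de la Vallée Poussin (see [2]). What we add is the observation that these two tools suffice for the whole theorem. The proof, in Sects. 3–5, uses no cited result.

## 2 Definitions

A *line* is an affine function. A *segment* is a line restricted to an interval $[a,c]$ with $a<c$.

**Definition 1** (*Corridor*) Let $l<h$ be continuous functions on $\mathbb D=[x_-,x_+]$. Their corridor is
$$\mathcal C=\{(x,y): x\in\mathbb D,\ l(x)\le y\le h(x)\}.$$
It is *convex* (resp. *concave*) if $l$ and $h$ are both $C^1$ and convex (resp. concave). A function $p$ is *within* $\mathcal C$ on a subset of $\mathbb D$ if $l\le p\le h$ there.

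**Definition 2** (*Fit*) A PWL function $g$ with $n$ segments is given by breakpoints $x_-=y_0<\dots<y_n=x_+$ and lines $g_1,\dots,g_n$, with $g=g_j$ on $[y_{j-1},y_j)$ and $g(x_+)=g_n(x_+)$. It is a *fit* if it is within $\mathcal C$ on $\mathbb D$. The least number of segments of a fit is denoted by $n^*$.

By continuity, each line $g_j$ of a fit is within $\mathcal C$ on the closed interval $[y_{j-1},y_j]$. Fits always exist: cut $\mathbb D$ into finitely many intervals on which $l$ varies by at most $\min(h-l)$, and on each take the constant equal to the maximum of $l$ there.

**Definition 3** (*Long interval, maximal segment*) An interval $[a,c]\subseteq\mathbb D$ with $a<c$ is *long* if no line is within $\mathcal C$ on $[a,d]$ for any $d\in(c,x_+]$. A segment is *maximal* if it is within $\mathcal C$ and its domain is long.

In particular, every interval ending at $x_+$ is long. A maximal segment is one that reaches farthest among the segments within $\mathcal C$ that start at the same abscissa, as in [3].

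## 3 Fitting a corridor with the fewest segments

### 3.1 The algorithm and the main theorem

The greedy algorithm covers the domain from left to right.

**Algorithm 1** Greedy fit of a corridor

1. $a\leftarrow x_-$
2. **while** $a<x_+$: output a maximal segment starting at $a$, and move $a$ to the right end of its domain

**Theorem 1** (Codsi, Ngueveu and Gendron [3]) *Let $\mathcal C$ be a corridor.*

**(a)** *A maximal segment starts at every $a\in[x_-,x_+)$. Whichever ones it chooses, Algorithm 1 returns a fit with $n^*$ segments.*

**(b)** *Let $\mathcal C$ be convex and $a\in[x_-,x_+)$. A maximal segment starting at $(a,l(a))$ is determined by at most two binary searches. Each reaches precision $\varepsilon$ after $O(\log(1/\varepsilon))$ evaluations of $l$, $h$ and $h'$. If the segment stops at some $c<x_+$, then it is tangent to $h$, it ends at $(c,l(c))$, and it is the only maximal segment starting at $a$. The optimal fit built from these segments is continuous and convex. The symmetric statements hold for concave corridors.*

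**(c)** *Suppose that $\mathbb D$ is cut into $k$ intervals, over each of which $\mathcal C$ is convex or concave. An optimal fit can be obtained with $n^*$ uses of the procedure in (b) and at most $k-1$ computations of a general maximal segment. Fitting the $k$ parts separately, with (b) alone, gives a fit with $\bar n$ segments, where*
$$n^*\le\bar n\le n^*+k-1.$$

As in [3], the geometric statements concern the exact roots sought by the searches. The effect of stopping the searches early is examined in Sect. 6.

### 3.2 Optimality by counting

**Lemma 1** *A family of long intervals with disjoint interiors has at most $n^*$ members.*

*Proof* Take an optimal fit, with breakpoints $y_0<\dots<y_{n^*}$. Given a long interval $[a,c]$, choose $j$ with $y_{j-1}\le a<y_j$. The $j$th line of the fit is within $\mathcal C$ on $[a,y_j]$, so $y_j\le c$. Each of the disjoint sets $(a,c]$ therefore contains one of $y_1,\dots,y_{n^*}$. □

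*Proof of Theorem 1(a)* Any fit supplies a line within $\mathcal C$ on some $[a,d]$ with $d>a$. Consider the triples $(u,c,v)$ with $c\ge d$ for which the straight segment from $(a,u)$ to $(c,v)$ lies in $\mathcal C$. They form a nonempty set, which is compact because $\mathcal C$ is. Maximizing $c$ gives a maximal segment.

By Lemma 1, Algorithm 1 stops after at most $n^*$ iterations. Its output is a fit, so it has exactly $n^*$ segments. □

**Remark 1** The simultaneous under- and overestimation of [3, Sect. 3.3] asks for fits of two corridors with common breakpoints. Replace "line" by "pair of lines, one for each corridor" in Definition 3. The proof of Lemma 1 is unchanged, and the shorter of the two maximal domains starting at $a$ is long. Choosing it at every step is therefore optimal.

## 4 Maximal segments in convex and concave corridors

Replacing $(l,h)$ by $(-h,-l)$ exchanges concave and convex corridors, so let $\mathcal C$ be convex. Fix $a\in[x_-,x_+)$. Following [3], put
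$$\Gamma(x)=h(x)+h'(x)(a-x)-l(a).$$
This is the height at which the tangent to $h$ at $x$ passes above the point $(a,l(a))$.

**Algorithm 2** Maximal segment starting at $a$ in a convex corridor

1. **if** $\Gamma(x_+)\ge0$ **then** $q\leftarrow x_+$ **else** $q\leftarrow$ any zero of $\Gamma$ in $(a,x_+)$
2. $p\leftarrow$ the line through $(a,l(a))$ and $(q,h(q))$
3. **if** $p(x_+)\ge l(x_+)$ **then** $c\leftarrow x_+$ **else** $c\leftarrow$ any zero of $p-l$ in $(q,x_+)$
4. **return** $p$ on $[a,c]$

Since $h>l$, we have $\Gamma(a)>0$ and $(p-l)(q)>0$. Each zero is thus sought for a continuous function with opposite signs at the ends of an interval. Binary search encloses such a zero in a bracket of length at most $\varepsilon$ after $O(\log(1/\varepsilon))$ halvings, whether or not the function is monotone.

**Lemma 2** *Algorithm 2 returns a maximal segment. If $c<x_+$, then $p$ is tangent to $h$ at $q$, it is the only line within $\mathcal C$ on $[a,c]$, and $p<l$ on $(c,x_+]$.*

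*Proof* Let $t$ be the tangent to $h$ at $q$. The line $t-p$ vanishes at $q$ and equals $\Gamma(q)\ge0$ at $a$. Either $\Gamma(q)=0$ or $q=x_+$, and in both cases $p\le t\le h$ on $[a,x_+]$. The concave function $p-l$ is nonnegative at $a$ and $c$, hence on $[a,c]$. So the segment is within $\mathcal C$, which settles the case $c=x_+$.

Now let $c<x_+$. Then $a<q<c$ and $p=t$. Since $p$ meets $l$, $h$, $l$ at $a$, $q$, $c$ respectively, any line $r$ within $\mathcal C$ on $[a,c]$ satisfies
$$(r-p)(a)\ge0,\qquad (r-p)(q)\le0,\qquad (r-p)(c)\ge0 .$$
The middle value is an average of the other two with positive weights. Hence all three vanish and $r=p$. Finally, $p-l$ is concave, positive at $q$ and zero at $c$, so it is negative on $(c,x_+]$. The only line that reaches $c$ thus leaves the corridor there, and $[a,c]$ is long. □

*Proof of Theorem 1(b)* Only the continuity and convexity of the fit remain. If a segment $p$ stops at $c<x_+$, the next segment $p_1$ starts at $(c,l(c))=(c,p(c))$. Just to the right of $c$ we have $p_1\ge l>p$, so the slope increases. □

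## 5 Corridors made of convex and concave parts

Let $x_-=B_0<\dots<B_k=x_+$, and suppose that $\mathcal C$ is convex or concave over each $[B_{i-1},B_i]$. This is the setting of the algorithms for uniform corridors in [3].

*Proof of Theorem 1(c)* A segment that is maximal in one part is also maximal in $\mathcal C$, except possibly when it ends at one of $B_1,\dots,B_{k-1}$. Indeed, this is clear if it ends at $x_+$. If it ends inside its part, a longer segment within $\mathcal C$ would restrict to a longer one in that part.

*Separate fitting.* Run Algorithms 1 and 2 on each part and concatenate. At most $k-1$ of the $\bar n$ segments are not maximal in $\mathcal C$, so Lemma 1 gives $\bar n-(k-1)\le n^*$. Also $n^*\le\bar n$, because the result is a fit.

*Exact fitting.* Run Algorithm 1. At a point $a\in[B_{i-1},B_i)$, apply Algorithm 2, or its concave version, to the $i$th part. If the segment ends at $B_i$ and $i<k$, replace it by a maximal segment of $\mathcal C$ starting at $a$. All segments output are then maximal, so there are $n^*$ iterations by (a). A replacement reaches at least $B_i$, so it occurs at most once for each $i<k$. □

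This completes the proof of Theorem 1.

## 6 Guarantees at finite precision

This section is not needed for Theorem 1. It rests on the fact that Lemma 1 counts long intervals whether or not a line can cover them. If every endpoint is rounded *to the right*, the number of segments therefore stays at most $n^*$. It remains only to bound how far the segments leave the corridor.

### 6.1 Convex corridors

Each search in Algorithm 2 maintains a bracket, with its function nonnegative at the left end and negative at the right end. In the *rounded version*, we stop when the bracket has length at most $\varepsilon$ and take its right end. Write $\tilde q,\tilde p,\tilde c$ for the results of steps 1–3. We return the chord of $l$ over $[a,\tilde c]$. Function evaluations and arithmetic are assumed exact.

**Proposition 1** *Let $\mathcal C$ be convex, with $|l'|,|h'|\le\Lambda$. Using the rounded version, Algorithm 1 makes $O(n^*\log(1/\varepsilon))$ evaluations. It returns a continuous convex PWL function $g$ with at most $n^*$ segments and*
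$$l\le g\le h+4\Lambda\varepsilon .$$

*Proof* An interpolant of $l$ is continuous, convex and at least $l$. By Lemma 1, it suffices to show that $[a,\tilde c]$ is long and that its chord is at most $h+4\Lambda\varepsilon$. If $\Gamma(x_+)\ge0$, no search takes place, $\tilde c=x_+$, and the chord lies below $p\le h$.

Otherwise, let $q$ be a zero of $\Gamma$ in the last bracket, so that $q<\tilde q\le q+\varepsilon$. Let $p$ and $c$ be the exact results for this $q$. The line $p$ is tangent to $h$ at $q$, so
$$0\le(\tilde p-p)(\tilde q)=(h-p)(\tilde q)\le2\Lambda\varepsilon. \tag{1}$$
As $\tilde p(a)=p(a)$, it follows that $\tilde p\ge p$ on $[a,x_+]$, that $\tilde p$ has slope at least $-\Lambda$, and that $\tilde p\le h+2\Lambda\varepsilon$ on $[a,\tilde q]$. On $[\tilde q,x_+]$ we have $\tilde p\le h$, because $h-\tilde p$ is convex, nonpositive at $q$ and zero at $\tilde q$.

The function $l-\tilde p$ has derivative at most $2\Lambda$. It is nonpositive at $\tilde c$ or at the left end of the last bracket of step 3. Hence
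$$(l-\tilde p)(\tilde c)\le2\Lambda\varepsilon. \tag{2}$$
The chord is therefore at most $\tilde p+2\Lambda\varepsilon\le h+4\Lambda\varepsilon$.

Finally, either $\tilde c=x_+$ or $p(\tilde c)\le\tilde p(\tilde c)<l(\tilde c)$. In both cases $\tilde c\ge c$, so $[a,\tilde c]$ is long. □

If $4\Lambda\varepsilon<\min(h-l)$, one can apply Proposition 1 to $l$ and $h-4\Lambda\varepsilon$. The output then fits $\mathcal C$ exactly, with no more segments than an optimal fit of the narrower corridor.

**Remark 2** For a given $a$, the endpoint itself is also located to any accuracy in logarithmic time. Put $\delta=\min(h-l)$, $L=x_+-x_-$ and $\kappa=2\Lambda L/\delta$. We claim that
$$0\le\tilde c-c\le(\kappa+\kappa^2)\varepsilon .$$
We may assume $c<x_+$. Then $\delta\le(h-p)(a)\le2\Lambda(q-a)$, so by (1) the slopes of $\tilde p$ and $p$ differ by at most $4\Lambda^2\varepsilon/\delta$. The convex function $l-p$ is at most $-\delta$ at $q$ and vanishes at $c$. Together with (2), these facts give
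$$\frac{\delta}{L}(\tilde c-c)\le(l-p)(\tilde c)\le2\Lambda\varepsilon+\frac{4\Lambda^2L\varepsilon}{\delta},$$
which proves the claim.

### 6.2 General corridors

For a general corridor, [3] computes maximal segments on an adaptively refined sample, and argues for termination through the worst case of a uniform grid. We treat that grid and do not analyse the adaptive rule.

We use O'Rourke's algorithm [8]. It reads vertical ranges in order of increasing abscissa and maintains the set of lines meeting all ranges read so far. Its total time is linear in the number of ranges.

Let $z_0<\dots<z_N$ be a uniform grid of mesh $\varepsilon$ on $\mathbb D$, and start at $z_0$. From the current point $z_i$, find the largest $j$ for which some line $r$ is within $\mathcal C$ at $z_i,\dots,z_j$. Output $r$ on $[z_i,z_{\min(j+1,N)}]$, and continue from the right end until $z_N$ is reached. Each grid point is read at most twice, so this takes $O(N)$ operations.

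Let $\omega$ be a common nondecreasing modulus of continuity of $l$ and $h$. Choose $\rho>0$ with $\omega(\rho)\le\min(h-l)$, and put $S=2(\max h-\min l)/\rho$.

**Proposition 2** *If $\varepsilon\le\rho/2$, the output $g$ has at most $n^*$ segments and satisfies $l-\eta\le g\le h+\eta$, where $\eta=\omega(\varepsilon)+S\varepsilon$.*

*Proof* Each domain either ends at $x_+$ or admits no line within $\mathcal C$. It is therefore long, and Lemma 1 bounds the number of segments.

Between two consecutive grid points of $[z_i,z_j]$, the line $r$ lies between its values at those points. It thus leaves the corridor there by at most $\omega(\varepsilon)$.

Suppose that $j<N$. On any interval of length at most $\rho$, some constant is within $\mathcal C$. Hence $z_{j+1}-z_i>\rho$ and $z_j-z_i>\rho/2$, so the slope of $r$ is at most $S$ in absolute value. On $[z_j,z_{j+1}]$, the line therefore leaves the corridor by at most $\omega(\varepsilon)+S\varepsilon$. □

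## 7 Conclusion and future work

The optimality guarantees of LinA follow from two observations. Every fit must end a segment inside each long interval. In a convex corridor, a line touching the lower, upper and lower boundaries in turn is the only line that can cover that stretch. The first observation also survives rounding, which gives the guarantees of Sect. 6.

The logarithmic bound, here as in [3], does not cover the at most $k-1$ general maximal segments used by the exact method. It would be interesting to see whether alternation also leads to an equally simple search across a change of concavity.
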